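# Almost Sure Stability of Empirical Risk Minimization: At Most Four Classifiers Tie

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the almost-minimizers of empirical error along a single growing sample. Over Donsker classes their diameter is known to vanish in probability, but it need not vanish almost surely. We determine what holds instead. For every VC class and every distribution, almost surely for all large $n$, the empirical minimizers lie within $L_1$-distance $\mathrm{polylog}(n)/n$ of at most *four* classifiers. The same four serve for the next $n/\mathrm{polylog}(n)$ sample sizes. Four cannot be replaced by three, and both rates are optimal up to logarithms. For bounded real-valued Glivenko-Cantelli classes, we show that the $\xi$-almost-minimizers extend in $k$ independent directions with probability $O((\sqrt n\,\xi+n^{-1/2})^k)$. Exact minimizers are therefore, almost surely, asymptotically at most two-dimensional. For Donsker classes, a sharp integral test gives the largest possible dimension at each tolerance. This test can fail for uniform Glivenko-Cantelli classes.

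**Keywords:** empirical risk minimization, stability, almost sure convergence, VC classes, anti-concentration

## 1. Introduction

Empirical risk minimization (ERM) is usually judged by the expected error of the hypothesis it returns. The theory of *algorithmic stability* asks how the hypothesis itself moves when the data change. The question arose in the analysis of leave-one-out estimates (Devroye and Wagner, 1979) and later became a route to generalization bounds (Bousquet and Elisseeff, 2002; Kutin and Niyogi, 2002; Mukherjee et al., 2006). It is delicate when the expected error has several minimizers, since ERM can then jump between distant parts of the class.

Caponnetto and Rakhlin (2006) proved that such jumps are unlikely. Adapting a Gaussian argument of Kim and Pollard (1990), they showed that over a Donsker class the $o(n^{-1/2})$-almost-minimizers have diameter tending to zero in probability. Under a strong approximation hypothesis they obtained a power rate, whose exponent deteriorates with the VC dimension. Rubinstein and Simma (2012) found the order $n^{-1/2}$ of the jump probability for finite classes with several minimizers. Kur et al. (2023) proved stability for least squares over convex classes, including non-Donsker ones.

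These results concern one sample size at a time. One motivation of Caponnetto and Rakhlin was on-line learning, where one would like to look for the next minimizer only near the current one. An on-line learner meets every sample size, including the exceptional ones, and along its sample path the diameter need not tend to zero. Two equally good classifiers tie infinitely often, because the difference of their errors is a recurrent random walk. We ask how large the set of minimizers can be at the exceptional times.

For a finite class, the theorem of Pólya (1921) suggests the answer: ties in one or two independent directions recur, and ties in three do not. An infinite class offers ever more candidates for a tie, at ever finer scales, and the minimum over a part of the class is no longer a random walk. We show that the answer is nevertheless the same. For classifiers, two directions allow four functions. Our main result is that four centers eventually suffice for every VC class and every distribution, at a resolution of polylogarithmically many sample points. No margin, uniqueness or Gaussian approximation hypothesis is needed.

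The proofs bound the probability of several simultaneous ties. For classifiers, the key step is a boundary estimate for monotone events with *relative* error. Estimates with additive error are due to Kane (2014) and O'Donnell et al. (2019), and we use the influence identity on which Kane's argument rests. Relative error allows the estimate to be applied again on the rare event that a tie has already occurred. We also borrow the variational principle of Ekeland (1974) and a greedy selection in the style of Kleitman and Winston (1982). For real-valued classes we couple the sample with tilted copies of itself, an idea used by Chatterjee (2019) to bound fluctuations from below. The resulting exponent parallels the inequality of Halász (1977) for sums of random vectors and the codimension of singularities of convex functions (Alberti et al., 1992). Exceptional times with several maximizers have been studied for a different process, the KPZ fixed point (Dauvergne, 2024).

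Section 2 fixes notation. Section 3 contains the main result, and Section 4 applies it to perturbed samples and to expected errors. Section 5 treats real-valued classes. Section 6 gives the integral test, and Section 7 concludes. The longer proofs are in the appendices.

## 2. Notation and Background Results

Let $Z_1,Z_2,\dots$ be independent with law $P$, and let $\mathcal F$ be a class of measurable loss functions with values in $[0,1]$. To avoid questions of measurability, we take $\mathcal F$ countable. Write
$$L_n(f)=nP_nf=\sum_{i\le n}f(Z_i).$$
The norm $\|\cdot\|$ is that of $L_2(P)$, and $\mathcal B(f,r)$ is a closed ball in this norm. For $\{0,1\}$-valued functions, $\|f-g\|^2=P|f-g|$. Constants $c,C$ may change from line to line.

**Definition 1** *For $\xi\ge0$, the set of almost-minimizers at sample size $n$ is*
$$\mathcal M_n^\xi=\Big\{f\in\mathcal F:\ P_nf\le\inf_{g\in\mathcal F}P_ng+\xi\Big\}.$$

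**Definition 2** *The $k$-th width of $\mathcal M\subset L_2(P)$ is*
$$w_k(\mathcal M)=\inf_A\ \sup_{f\in\mathcal M}\operatorname{dist}(f,A),$$
*where $A$ ranges over affine subspaces of dimension at most $k$. We put $w_k(\emptyset)=0$.*

Thus $w_0$ lies between half the diameter and the diameter, and $w_2$ is the distance to the best plane.

Write $\|\mu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\mu f|$. The class is *$P$-Glivenko-Cantelli* if $\mathbb E\|P_n-P\|_{\mathcal F}\to0$. It is *$P$-Donsker* if $\sqrt n(P_n-P)$ converges weakly to a tight limit in $\ell^\infty(\mathcal F)$. We use three standard facts (see van der Vaart and Wellner, 1996).

- For a Glivenko-Cantelli class and independent random signs $\varepsilon_i$, we have $\mathbb E\sup_f|\sum_{i\le n}\varepsilon_if(Z_i)|=o(n)$.
- Such a class is totally bounded in $L_2(P)$. Indeed, $\{|f-g|\}$ is Glivenko-Cantelli by contraction, so one finite sample approximates all $L_1$ distances.
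- For a Donsker class, every moment of $\sqrt n\|P_n-P\|_{\mathcal F}$ is bounded in $n$. This follows from tightness and the bounded differences inequality.

We also need the relative deviation inequality of Vapnik and Chervonenkis (see Boucheron et al., 2005, Theorem 5.1).

**Proposition 3** *Let $\mathcal G$ be a $\{0,1\}$-valued class with growth function $\Pi$. With probability at least $1-8\Pi(2n)e^{-n\epsilon^2/4}$, every $g\in\mathcal G$ satisfies*
$$|P_ng-Pg|\le\epsilon\sqrt{\max(Pg,P_ng)}.$$
*On this event, $Pg\le2P_ng+\epsilon^2$ and $P_ng\le2Pg+\epsilon^2$.*

Let $\mathcal F$ be a $\{0,1\}$-valued VC class. Applying Proposition 3 to the sets $\{f>g\}$ shows that, almost surely for all large $n$,
$$|(P_n-P)(f-g)|\le C\Big(\|f-g\|\sqrt{\tfrac{\log n}{n}}+\tfrac{\log n}{n}\Big)\qquad\text{for all }f,g\in\mathcal F.\tag{1}$$

The following results of Pólya (1921) and Dvoretzky and Erdős (1951) are used only for lower bounds.

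**Proposition 4** *Let $W_n$ be simple random walk on $\mathbb Z^k$. If $k\le2$, then almost surely $W_n=0$ infinitely often. If $k\ge3$, and $\delta(n)$ is nonincreasing with $\sum_n\delta(n)^{k-2}/n=\infty$, then almost surely $|W_n|_1\le\sqrt n\,\delta(n)$ infinitely often.*

## 3. Main Result

**Theorem 5** *Let $\mathcal F$ be a $\{0,1\}$-valued class of finite VC dimension, and let $P$ be arbitrary. Almost surely, for all large $n$, there is a set $E_n\subset\mathcal F$ of at most four functions such that*
$$\min_{e\in E_n}P|f-e|\le\frac{(n\xi+1)^2\log^{50}n}{n}$$
*for all $\xi\ge0$, all $n\le t\le n+n/\log^{50}n$, and all $f\in\mathcal M_t^\xi$.*

We have not optimized the power of the logarithm. The theorem follows from a finite-sample estimate, in which each doubling of the number of centers gains one more power in the probability of failure. Its proof is in Appendix A.

**Theorem 6** *For every $k\ge1$ there is a constant $C_k$ with the following property. Let $\mathcal F$ be $\{0,1\}$-valued with VC dimension at most $V$, where $V\ge1$. Let $n\ge2$, $n^{-1/4}\le\delta\le1$ and $\Lambda=\lceil C_kV\log n\rceil$. With probability at least $1-(\Lambda^7\delta)^k$, there is a set $E\subset\mathcal F$ with $|E|\le2^{k-1}$ such that*
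$$\mathcal M_t^\xi\subset\bigcup_{e\in E}\mathcal B\Big(e,\frac{n\xi+1}{\delta\sqrt n}\Big)\qquad\text{for all }\xi\ge0\text{ and }n\le t\le(1+\delta^2)n.$$

**Proof** [Theorem 5] For large $j$ put $\delta_j=j^{-23}$. Take a grid in $[2^j,2^{j+1}]$ that starts at $2^j$ and has spacing $\lfloor\delta_j^22^{j-1}\rfloor$. Apply Theorem 6 with $k=3$ and $\delta=\delta_j$ at each of its $O(\delta_j^{-2})$ points. The probability of any failure is
$$O\big(\delta_j^{-2}\,j^{21}\delta_j^3\big)=O(j^{-2}).$$
By the Borel-Cantelli lemma, almost surely there is no failure for large $j$.

Given $n\in[2^j,2^{j+1})$, let $n'$ be the last grid point not exceeding $n$, and let $E_n$ be its set of centers. For large $j$, the interval $[n',(1+\delta_j^2)n']$ contains $[n,n+n/\log^{50}n]$. The squared radius is at most $2j^{46}(n\xi+1)^2/n$, which gives the claim. ■

The next example supplies most of our lower bounds.

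**Example 7** Let $X$ be uniform on $\{1,\dots,k\}$, and let $Y$ be an independent random sign. Let $\mathcal F_k$ consist of the losses $f_a(x,y)=\mathbf 1\{a_x\ne y\}$ for $a\in\{\pm1\}^k$. These are the vertices of a $k$-dimensional cube in $L_2(P)$ with side $k^{-1/2}$. Moreover,
$$L_n(f_a)=\tfrac12\big(n-\langle a,W_n\rangle\big),$$
where $W_n$ is simple random walk on $\mathbb Z^k$. Hence $\mathcal M_n^\xi=\mathcal F_k$ whenever $|W_n|_1\le n\xi$. By the local limit theorem, for even $n$ and $\xi\le n^{-1/2}$,
$$\Pr\big(\mathcal M_n^\xi=\mathcal F_k\big)\ge c_k\Big(\frac{n\xi+1}{\sqrt n}\Big)^k.\tag{2}$$

By Proposition 4, all four members of $\mathcal F_2$ are exact minimizers infinitely often. So three centers do not suffice in Theorem 5. Taking $\xi=\delta/(4\sqrt{kn})$ in (2) shows that, in Theorem 6, even $2^k-1$ centers can fail with probability $c\delta^k$. Up to logarithms, the worst-case failure probability is therefore $\delta^k$ for every number of centers from $2^{k-1}$ to $2^k-1$.

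The two rates in Theorem 5 are also optimal up to logarithms. For any fixed $\epsilon>0$, the invariance principle shows that ERM visits all eight members of $\mathcal F_3$ during $[n,(1+\epsilon)n]$ with probability bounded away from zero. For the radius, take thresholds on $[0,1]$ with uniform inputs and independent fair labels. The exact minimizers fill a sample spacing, whose length is of order $1/n$ in probability. For $C\log n/n\le\xi\le n^{-1/2}$, inequality (1) shows that $\mathcal M_n^\xi$ contains an interval of thresholds of length $cn\xi^2/\log n$.

## 4. Almost Sure Stability of almost-ERM

The same four centers control every small perturbation of the sample, even one chosen after seeing the data.

**Corollary 8** *In the setting of Theorem 5, the following holds almost surely for all large $n$. Let $n\le t\le n+n/\log^{50}n$, and let $S'$ arise from $(Z_1,\dots,Z_t)$ by any $m\le n/2$ insertions and deletions. Then every $\xi$-almost-minimizer $f$ on $S'$ satisfies*
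$$\min_{e\in E_n}P|f-e|\le\frac{(2n\xi+m+1)^2\log^{50}n}{n}.$$

**Proof** Each insertion or deletion changes the difference between the error counts of two functions by at most one. Since $|S'|\le2n$, we get $f\in\mathcal M_t^{\xi'}$ with $\xi'=(2n\xi+m)/t$. Apply Theorem 5. ■

In particular, the $n$ leave-one-out minimizers eventually form at most four clusters of $L_1$-radius $\mathrm{polylog}(n)/n$. Expected errors are controlled more tightly, with linear dependence on the tolerance.

**Corollary 9** *In the setting of Theorem 5, almost surely for all large $n$ and all $\xi\ge0$, the set $\{Pf:f\in\mathcal M_n^\xi\}$ is covered by four intervals of length $(\xi+1/n)\log^{26}n$.*

**Proof** If $f,g\in\mathcal M_n^\xi$ share a center, then $\|f-g\|\le2(n\xi+1)n^{-1/2}\log^{25}n$. Combine this with $|P_n(f-g)|\le\xi$ and (1). ■

## 5. Rates of Decay for Real-Valued Classes

For real-valued losses, a tie can involve a whole segment or circle of functions. We therefore count dimensions in place of centers. The next theorem is proved in Appendix B.

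**Theorem 10** *Let $\mathcal F$ be $P$-Glivenko-Cantelli, $k\ge1$ and $r>0$. There is a constant $C=C(\mathcal F,P,k,r)$ such that, for all $n$ and all $\xi\ge0$,*
$$\Pr\big(w_{k-1}(\mathcal M_n^\xi)>r\big)\le C\Big(\frac{n\xi+1}{\sqrt n}\Big)^k.$$

By (2), the order is optimal. It does not depend on how slowly the uniform law of large numbers takes effect. The case $k=1$ removes the Donsker assumption from the theorem of Caponnetto and Rakhlin (2006) for bounded classes.

The higher cases describe the sample path. At tolerance $O(1/t)$, the expected number of times $t\le n$ at which $w_{k-1}>r$ is $O(\sqrt n)$ for $k=1$, $O(\log n)$ for $k=2$, and $O(1)$ for $k=3$.

**Corollary 11** *Let $\mathcal F$ be $P$-Glivenko-Cantelli, and let $\xi(n)=O(n^{-a})$ with $a>5/6$. Then $w_2(\mathcal M_n^{\xi(n)})\to0$ almost surely.*

**Proof** For $k=3$ and every $r>0$, the bound of Theorem 10 is summable. ■

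For a $\{0,1\}$-valued Glivenko-Cantelli class, $w_k\to0$ implies that $2^k$ balls of radius $o(1)$ cover the almost-minimizers. Otherwise, total boundedness would give $2^k+1$ distinct $\{0,1\}$-valued limit functions spanning an affine space of dimension at most $k$. This is impossible, because $k$ suitable evaluations determine an element of that space.

## 6. An Integral Test for Donsker Classes

Over Donsker classes we can treat all tolerances below $n^{-1/2}$.

**Theorem 12** *Let $k\ge3$, and suppose that $\delta(n)=\sqrt n\,\xi(n)$ is nonincreasing. The following are equivalent.*

1. *For every $P$ and every $[0,1]$-valued $P$-Donsker class, $w_{k-1}(\mathcal M_n^{\xi(n)})\to0$ almost surely.*
2. *$\sum_n\delta(n)^{k-2}/n<\infty$.*

**Proof** If the series diverges, Proposition 4 shows that the first statement fails for $\mathcal F_k$.

Suppose that it converges. Fix $r>0$ and a large $n=2^j$, and put
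$$\delta=\max(\delta(n),n^{-1/2}),\qquad\Delta=\delta\sqrt n,\qquad h=\lfloor\Delta^2\rfloor.$$
Let $T$ be the first $t\in[n,2n]$ at which both
$$w_{k-1}(\mathcal M_t^{\xi(t)})>r\qquad\text{and}\qquad\|L_t-tP\|_{\mathcal F}\le\sqrt n/\delta,$$
with $T=\infty$ if there is none. By Doob's inequality and the moment bound in Section 2, the second condition fails somewhere in $[n,2n]$ with probability $O(\delta^k)$.

Suppose $T\le2n$, and let $1\le l\le h$. As functionals on $\mathcal F$,
$$L_{T+l}=\Big(1+\frac lT\Big)L_T-\frac lT(L_T-TP)+(L_{T+l}-L_T-lP).$$
The middle term has $\|\cdot\|_{\mathcal F}$-norm at most $\Delta$. Given the first $T$ observations, the last term has norm at most $C\Delta$ with probability at least $1/2$. Since $T\xi(T)\le2\Delta$, on this event
$$\mathcal M_T^{\xi(T)}\subset\mathcal M_{T+l}^{\xi'},\qquad\xi'=C'\Delta/n.$$
Summing over $l$ and using Theorem 10,
$$\frac h2\Pr(T\le2n)\le\sum_{t=n}^{3n}\Pr\big(w_{k-1}(\mathcal M_t^{\xi'})>r\big)\le Cn\delta^k.$$
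As $h\ge\delta^2n/2$, the width exceeds $r$ somewhere in $[n,2n]$ with probability $O(\delta^{k-2})$. These bounds are summable over $j$ by Cauchy condensation, and the Borel-Cantelli lemma applies. ■

For example, take $\xi(n)=n^{-1/2}(\log n)^{-a}$ with $a>0$. The largest dimension that can recur is exactly $2+\lfloor1/a\rfloor$. For classifiers, the largest number of separated clusters that can recur is $2^{2+\lfloor1/a\rfloor}$.

The Donsker property is not needed at a single sample size, but it cannot be dropped from this test. The following is proved in Appendix B.

**Proposition 13** *There are a uniform Glivenko-Cantelli class and a distribution for which, with $\xi(n)=n^{-1/2}(\log n)^{-2}$,*
$$\limsup_n w_2(\mathcal M_n^{\xi(n)})>0\quad\text{almost surely.}$$

## 7. Conclusions

At a typical sample size, the empirical minimizers gather around one function. Along the whole sample path they can spread in two directions, and eventually in no more. For VC classes this gives four clusters, whose size and lifetime we have determined up to logarithms under every distribution. An on-line learner can thus confine its search to four very small balls for a nearly linear number of steps.

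Two quantitative questions remain open. One is the correct power of the logarithm in Theorem 5. The other is the largest tolerance for which Corollary 11 holds over all Glivenko-Cantelli classes.

## Appendix A.

This appendix proves Theorem 6. We begin with the boundary estimate. For $x\in\{0,1\}^m$ and $D\subset\{1,\dots,m\}$, write $x(D)=\sum_{i\in D}x_i$. A set $K\subset\{0,1\}^m$ is *increasing* if it is closed under changing zeros to ones.

**Lemma 14** *There is an absolute constant $C$ with the following property. Let $m,N\ge2$, $\Lambda\ge C\log(mN)$ and $a>0$. Let $K\subset\{0,1\}^m$ be increasing. Let $(D_j,b_j)$ be at most $N$ pairs such that $|D_j|\ge a^{-2}$, and such that $x(D_j)\ge b_j$ for all $x\in K$. Then, for uniform $x$,*
$$\Pr\Big(x\in K,\ x(D_j)\le b_j+a\sqrt{|D_j|}\text{ for some }j\Big)\le C\Lambda^5a\Pr(K)+e^{-\Lambda/2}.$$

**Proof** Call a quantity *negligible* if it is at most $(mN)^{O(1)}e^{-\Lambda}$, with an absolute exponent. Round each $b_j$ up to an integer, and call $x(D_j)-b_j$ the *slack* of $j$. Divide the indices into at most $\Lambda$ groups of the form $q\le|D_j|<2q$. Fix a nonempty group, and let $Y(x)$ be its least slack. We will prove
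$$\Pr(x\in K,\ Y=0)\le C\Lambda^4q^{-1/2}\Pr(K)+\text{negligible}.\tag{3}$$

This suffices. Applying (3) to the increasing set $K\cap\{Y\ge y\}$, with thresholds $b_j+y$, gives the same bound for $\Pr(x\in K,Y=y)$. Since $a\sqrt{2q}\ge1$, at most $\min(2a\sqrt{2q},m+1)$ values of $y$ contribute. Summing over them and over the groups proves the lemma.

We may assume $q\ge\Lambda^8$, since otherwise (3) is trivial. Put
$$\sigma=\sqrt{q/\Lambda},\qquad p=\frac1{8\Lambda^2},\qquad\ell=\lceil C_1\Lambda\rceil,$$
where the absolute constant $C_1$ is chosen in Step 1.

Fix a set $R$ of coordinates that contains a fraction between $p/2$ and $2p$ of every intersection $D_j\cap D_{j'}$ of size at least $q/(\ell\Lambda)$. The case $j=j'$ is included. A random set of density $p$ has this property with positive probability, by Chernoff's bound.

Call $x$ *typical* if
$$\big|x(B)-|B|/2\big|\le\sqrt{\Lambda|B|/2}$$
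for every set $B$ of the form $D_j$ or $D_j\cap D_{j'}\cap R$. By Hoeffding's inequality, atypical points have negligible probability.

Call a sequence of sets $D_j$ *scattered* if each meets the union of its predecessors in at most $q/\Lambda$ elements. Call $x$ *crowded* if there is a scattered sequence of $\ell$ sets, all with slack at most $\sigma$.

*Step 1: the set $G$ of typical crowded points of $K$ has negligible probability.* Obtain $x'$ from $x$ by flipping each coordinate independently with probability $1/\Lambda$. The transition operator is positive semidefinite and fixes constants, so
$$\Pr(G)^2\le\Pr(x\in G,\ x'\in G)\le\Pr(G)\max_{x\in G}\Pr(x'\in K\mid x).$$

Fix $x\in G$ and a scattered sequence witnessing that it is crowded. Put $\zeta=x'-x$ and $\bar\zeta=\zeta-\mathbb E\zeta$. For a set $D$ in the sequence, let $O$ be its intersection with the union of its predecessors. Typicality gives
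$$\mathbb E\zeta(D)=\frac{|D|-2x(D)}{\Lambda}\le2\sigma.$$
The variance of $\bar\zeta(O)$ is at most $\sigma^2/\Lambda$, and $\sigma\ge\Lambda$. Bernstein's inequality therefore gives $\Pr(\bar\zeta(O)>2\sigma)\le e^{-\Lambda}$.

If $x'\in K$, then $\zeta(D)\ge-\sigma$. Outside the exceptional events just bounded, this forces $\bar\zeta(D\setminus O)\ge-5\sigma$ for each of the $\ell$ sets. These sums are independent, because the sets $D\setminus O$ are disjoint. Each has variance at least $\sigma^2/4$. By the Berry-Esseen theorem, each is below $-5\sigma$ with probability at least an absolute constant $c_0>0$. Hence
$$\Pr(x'\in K\mid x)\le(1-c_0)^\ell+\ell e^{-\Lambda},$$
which is negligible for $C_1=1/c_0$.

*Step 2: counting pivotal coordinates.* Condition on the coordinates outside $R$. Call $D_j$ a *candidate* if its conditional mean slack is at most $\sigma/2$. By a fixed greedy rule, build a scattered sequence of candidates, stopping when it has length $\ell$ or cannot be extended. Let $J$ be the intersection of its union with $R$. Then $J$ depends only on the coordinates outside $R$, and
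$$|J|\le4\ell pq\le Cq/\Lambda.$$

Suppose that $x\in K$ is typical and not crowded, and that some $j$ has slack zero. By typicality, every slack is within $\sqrt{2\Lambda pq}=\sigma/2$ of its conditional mean. So $D_j$ is a candidate, and all candidates have slack at most $\sigma$. The greedy sequence therefore stopped before length $\ell$.

It follows that $D_j$ meets the union of the sequence in more than $q/\Lambda$ elements. It thus meets some selected $D_{j'}$ in at least $q/(\ell\Lambda)$ elements. By the choice of $R$ and typicality,
$$x(D_j\cap J)\ge x(D_j\cap D_{j'}\cap R)\ge cq/\Lambda^4.$$
Changing any one of these ones to zero makes the slack of $j$ negative, and so takes $x$ out of $K$.

Let $x^{i\to0}$ be $x$ with coordinate $i$ set to zero. Since $K$ is increasing, for $i\in R$ we have, conditionally on the coordinates outside $R$,
$$\Pr\big(x\in K,\ x^{i\to0}\notin K\big)=\mathbb E\big[\mathbf 1_K(x)(2x_i-1)\big].$$
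Sum over $i\in J$, apply Hoeffding's inequality conditionally, and remove the conditioning. This gives
$$\frac{cq}{\Lambda^4}\Pr(x\in K\text{ typical, not crowded},\ Y=0)\le\mathbb E\Big[\mathbf 1_K\sum_{i\in J}(2x_i-1)\Big]\le C\sqrt q\,\Pr(K)+me^{-\Lambda}.$$
Together with Step 1, this proves (3). ■

The next lemma uses a majority argument. Whenever five classifiers disagree at a point, three of them agree there against a fourth. Changing the sample at such points preserves the tie among the three and breaks the tie with the fourth. By Lemma 14, five tied classifiers are then much rarer than three. The chain $5\to3\to2\to1$ produces three small factors.

For $f,g\in\{0,1\}^m$, let $d(f,g)$ be the Hamming distance. Then $\rho=\sqrt d$ is also a metric.

**Lemma 15** *For every $k\ge1$ there is $C=C(k)$ with the following property. Let $m,N\ge2$, and let $H\subset\{0,1\}^m$ with $1\le|H|\le N$. Let $\Lambda\ge C\log(mN)$ be an integer, and let $s>0$. For uniform $x$, put $L(f)=\sum_ix_if_i$. With probability at least $1-(C\Lambda^5s)^k-e^{-\Lambda/4}$, there is $E\subset H$ with $|E|\le2^{k-1}$ such that every $f\in H$ has some $e\in E$ with*
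$$L(f)-L(e)\ge\frac{s}{2\sqrt\Lambda}\,\rho(f,e)-1.\tag{4}$$

**Proof** Give $H$ a uniformly random order $\pi$, independent of $x$. Say that $g$ *beats* $f$ in either of two cases:

- $\rho(f,g)\le1/s$, and $(L(g),\pi(g))$ precedes $(L(f),\pi(f))$ lexicographically;
- $\rho(f,g)>1/s$, and $L(g)<L(f)-s\rho(f,g)$.

Let $E$ be the set of unbeaten elements. Distinct $f,g\in E$ satisfy
$$\rho(f,g)>1/s,\qquad|L(f)-L(g)|\le s\rho(f,g).\tag{5}$$

*Step 1: descent to $E$.* Fix $x$ and $f$. For $0\le i\le\Lambda$, let $g_i$ be the $\pi$-first element of
$$B_i=\{g\in H:\ L(g)=L(f),\ d(f,g)\le i/s^2\}.$$
The events $\{g_i\ne g_{i-1}\}$ are independent, because each is independent of the relative order on $B_{i-1}$. Their probabilities are $1-|B_{i-1}|/|B_i|$, and these sum to at most $\log N$. By the inequality of arithmetic and geometric means, all of them occur with probability at most $(\log N/\Lambda)^\Lambda\le e^{-\Lambda}$.

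If $g_i=g_{i-1}$, then no function with the same value of $L$ beats this element. So, with probability at least $1-Ne^{-\Lambda}$, from every $f$ we can move to some $f'$ such that
$$L(f')=L(f),\qquad s\rho(f,f')\le\sqrt\Lambda,$$
and no function with the same value of $L$ beats $f'$. If $f'\notin E$, move to a function $f''$ that beats it. As $L$ is integer-valued,
$$L(f')-L(f'')\ge\max\big(1,s\rho(f',f'')\big).$$
Repeat until an element $e\in E$ is reached. With $D=L(f)-L(e)$, there are at most $D+1$ moves of the first kind. Hence $s\rho(f,e)\le D+(D+1)\sqrt\Lambda$, which implies (4).

*Step 2: the cost of one more tie.* Fix $j\le2^k$, put $\theta=8^{-j}$, and let $A\subset H$ have $j$ elements. Let $I$ be the set of coordinates at which all members of $A$ agree, with common values $v_i$. For $g\in H$, put $D_g=\{i\in I:g_i\ne v_i\}$.

Call $A$ *exposed* if $A\subset E$ and there are $f\in A$ and $g\in E\setminus A$ with $|D_g|\ge\theta d(f,g)$. We claim that
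$$\Pr(A\text{ is exposed})\le\beta\Pr(A\subset E)+e^{-\Lambda/2},\qquad\beta=C\Lambda^5s.\tag{6}$$

Condition on $\pi$ and on the coordinates of $x$ outside $I$. For $i\in I$, put $y_i=x_i$ if $v_i=0$, and $y_i=1-x_i$ if $v_i=1$. For all $f\in A$ and $g\in H$,
$$L(g)-L(f)=y(D_g)+\text{a constant depending on }(f,g).$$
The event $K=\{A\subset E\}$ is defined by lower bounds on these differences. It is therefore increasing in $y$.

Consider the at most $jN$ pairs $(f,g)\in A\times H$ with $\rho(f,g)>1/s$ and $|D_g|\ge\theta d(f,g)$. On $K$, each satisfies $L(g)-L(f)\ge-s\rho(f,g)$. If $A$ is exposed, then by (5) one of these inequalities has slack at most
$$2s\rho(f,g)\le a\sqrt{|D_g|},\qquad a=2s/\sqrt\theta.$$
Also $|D_g|\ge\theta/s^2\ge a^{-2}$. Lemma 14 now gives (6).

*Step 3: the majority argument.* Put $j'=\max(2,2j-1)$. We claim that every subset of $E$ of size $j'$ contains an exposed subset of size $j$. At each coordinate where the $j'$ elements are not all equal, some $j$ of them, forming a set $A$, agree against another element $g$. There are at most $8^j$ choices of $(A,g)$. One choice therefore accounts for at least a fraction $\theta$ of these coordinates. For it, $|D_g|\ge\theta d(f,g)$ for every $f\in A$, as claimed.

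By averaging, when $|E|\ge j'$, at least a fraction $4^{-j}$ of the $j$-element subsets of $E$ are exposed. Put
$$Q=\mathbb E\Big[\binom{|E|}{j}\mathbf 1\{|E|\ge j'\}\Big].$$
When $|E|<j'$, we have $\binom{|E|}j\le4^j$. Summing (6) over all $A$ gives
$$4^{-j}Q\le\beta Q+\beta4^j\Pr(|E|\ge j)+N^je^{-\Lambda/2}.$$
We may assume $2\cdot16^j\beta\le1$, since otherwise the lemma is trivial for large enough $C(k)$. Absorbing $\beta Q$ into the left side,
$$\Pr(|E|\ge j')\le Q\le2\cdot16^j\beta\Pr(|E|\ge j)+2(4N)^je^{-\Lambda/2}.$$
Apply this $k$ times, along the sequence $1,2,3,5,\dots,2^{k-1}+1$. For large $C(k)$, the additive errors and the error from Step 1 total at most $e^{-\Lambda/4}$. ■

It remains to pass from a random subset of a fixed set to a window of sample sizes.

**Proof** [Theorem 6] We may assume $\Lambda^7\delta<1$. Let $H$ be the set of traces of $\mathcal F$ on $Z_1,\dots,Z_{2n}$, so that $|H|\le N=(2n+1)^V$. Distances $d$ and $\rho$ between functions refer to their traces.

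Let $T$ be an independent binomial variable with parameters $(2n,1/2)$. After a uniformly random relabeling of the $2n$ points, the original first $T$ points form a uniform random subset, independent of the relabeled points. Lemma 15 therefore applies to $L_T$. Take $s=36\delta\Lambda^{3/2}$, and choose a representative in $\mathcal F$ for each center. Outside the failure event of that lemma, $|E|\le2^{k-1}$ and every $f\in\mathcal F$ has some $e\in E$ with
$$L_T(f-e)\ge18\delta\Lambda\rho(f,e)-1.\tag{7}$$

We need three further estimates, for all $f,g\in\mathcal F$ and all $0\le u<v\le2n$:
$$|T-n|\le\sqrt{n\Lambda},\qquad n\|f-g\|^2\le d(f,g)+\Lambda,\tag{8}$$
$$\big|\big(L_v-L_u-(v-u)P_{2n}\big)(f-g)\big|\le\rho(f,g)\sqrt{(v-u)\Lambda/n}+\Lambda.\tag{9}$$
The first fails with probability at most $2e^{-\Lambda}$. The second fails with probability at most $8(4n+1)^{2V}e^{-\Lambda/2}$, by Proposition 3. For the third, condition on the unordered sample and use Bernstein's inequality for sampling without replacement (Hoeffding, 1963). It fails with probability at most $8n^2N^2e^{-\Lambda}$. For large $C_k$, the total probability of failure is at most
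$$(C\Lambda^{13/2}\delta)^k+n^{-k}\le(\Lambda^7\delta)^k.$$

Assume (7)–(9), and let $n\le t\le(1+\delta^2)n$. Since $\delta^2n\ge\sqrt n$,
$$|t-T|\le h:=2\delta^2n\sqrt\Lambda\le n/4.$$
In particular, $1/2\le t/T\le2$. Fix $f$ and its center $e$, and write
$$\rho=\rho(f,e),\qquad D_u=L_u(f-e),\qquad\bar D_u=D_u-uP_{2n}(f-e).$$
By (9),
$$\Big|D_t-\frac tTD_T\Big|=\Big|\bar D_t-\bar D_T-\frac{t-T}T\bar D_T\Big|\le2\rho\sqrt{h\Lambda/n}+2\Lambda\le3\delta\Lambda\rho+2\Lambda.$$
With (7), this gives $D_t\ge6\delta\Lambda\rho-3\Lambda$.

If $f\in\mathcal M_t^\xi$, then $D_t\le2n\xi$, and so $\rho\le(n\xi+1/2)/\delta$. Finally, (8) gives
$$\sqrt n\,\|f-e\|\le\rho+\sqrt\Lambda\le(n\xi+1)/\delta.\qquad■$$

## Appendix B.

This appendix proves Theorem 10 and Proposition 13. For the theorem, we place about $n^{k/2}$ slightly tilted samples on one probability space. We then show that, on average, only $O((n\xi+1)^k)$ of them exhibit a given tie.

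**Proof** [Theorem 10] We may assume that $n$ is large and that $n\xi+1\le\sqrt n$. Constants may depend on $\mathcal F,P,k,r$.

*Step 1: reduction to fixed balls.* Write $f^\circ=f-Pf$. Call a tuple $(f_0,\dots,f_k)$ in $\mathcal F$ *spread* if each $f_i^\circ$, for $i\ge1$, is at distance more than $r/2$ from the affine hull of $f_0^\circ,\dots,f_{i-1}^\circ$.

With probability at least $1-e^{-cn}$, we have $\|P_n-P\|_{\mathcal F}\le r/8$. The means of the almost-minimizers then lie in an interval of length $r/2$. If also $w_{k-1}(\mathcal M_n^\xi)>r$, a greedy choice gives a spread tuple in $\mathcal M_n^\xi$.

For a spread tuple $(\phi_0,\dots,\phi_k)$, the functions $\phi_i^\circ-\phi_0^\circ$ are bounded by 2 and have Gram determinant at least $(r/2)^{2k}$. Their dual basis $\psi=(\psi_1,\dots,\psi_k)$ therefore satisfies
$$P\psi_i=0,\qquad P\big(\psi_i(\phi_l-\phi_0)\big)=\mathbf 1\{i=l\},\qquad\sup_z\sum_i|\psi_i(z)|\le B,$$
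where $B$ depends only on $k$ and $r$.

Put $\eta=1/(8B)$. By total boundedness, finitely many spread tuples approximate all spread tuples within $\eta$ in each coordinate. Fix one of them. For a sample $S$ of size $n$, with total loss $L_S$, define
$$G_i(S)=\inf_{\mathcal F\cap\mathcal B(\phi_i,\eta)}L_S-\inf_{\mathcal F\cap\mathcal B(\phi_0,\eta)}L_S,\qquad A=\Big\{S:\max_{1\le i\le k}|G_i(S)|\le n\xi\Big\}.$$
If each of the $k+1$ balls contains an almost-minimizer, then $S\in A$. It suffices to bound $P^n(A)$.

*Step 2: tilted samples.* Let $\Theta=\{u\in\mathbb Z^k:|u|_\infty\le\sqrt n\}$. For $u\in\Theta$, let $Q_u$ have density $p_u=1+u\cdot\psi/n\in[1/2,3/2]$ with respect to $P$. The product of the densities of $Q_u^n$ and $Q_{-u}^n$ is everywhere at least $(1-B^2/n)^n\ge c$. Their sum is thus bounded below, and
$$\sum_{u\in\Theta}Q_u^n(A)\ge c\,n^{k/2}P^n(A).\tag{10}$$

We couple these laws by rejection sampling. For each $i\le n$, take an independent sequence of proposals $(Z,U)$, with $Z\sim P$ and $U$ independent and uniform on $[0,2]$. Let $Z_i^u$ be the point of the first proposal with $U\le p_u(Z)$. Then $S^u=(Z_i^u)_{i\le n}$ has law $Q_u^n$.

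Fix $u\ne v$, and put $\tau=|u-v|_\infty$ and $a=B\tau/n$, so that $|p_u-p_v|\le a$. Let $I_i$ indicate that $u$ and $v$ accept different proposals at index $i$. Then
$$\Pr(I_i=1\mid Z_i^u)\le3a.\tag{11}$$
Indeed, $v$ rejects the proposal accepted by $u$ with conditional probability at most $2a$. The earlier proposals are independent of $Z_i^u$ and have expected number one, and $v$ accepts each with probability at most $a$. The same bound holds with $u$ and $v$ interchanged.

*Step 3: the effect of a tilt is nearly linear.* Put
$$X_i(f)=f(Z_i^v)-f(Z_i^u),\qquad\Gamma=\sup_f\Big|\sum_iX_i(f)-P\big(((v-u)\cdot\psi)f\big)\Big|.$$
The subtracted term is the mean of the sum. By symmetrization,
$$\mathbb E\Gamma\le2\,\mathbb E\sup_f\Big|\sum_i\varepsilon_iI_if(Z_i^u)\Big|+2\,\mathbb E\sup_f\Big|\sum_i\varepsilon_iI_if(Z_i^v)\Big|.$$

By (11), the measure $\Pr(I_i=1,Z_i^u\in\cdot)$ is at most $5aP$, and likewise for $v$. Each sum can therefore be generated by drawing a binomial $(n,5a)$ number of points from $P$ and discarding some of them, independently of the signs. Discarding terms does not increase the expected supremum of a Rademacher sum. The binomial mean is $5B\tau$, so the Glivenko-Cantelli property gives a constant $\tau_0$ such that
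$$\mathbb E\Gamma\le\tau/24\qquad\text{whenever }\tau\ge\tau_0.$$

Replacing $X_i$ by zero changes $\Gamma$ by at most $I_i$. Together with (11), this has two consequences.

First, $\mathbb E[\Gamma\mid S^u]$ has bounded differences $6a$ as a function of $S^u$. For $\tau\ge\tau_0$, it therefore exceeds $\tau/12$ with probability at most $e^{-cn}$. Call $S^u$ *good* if this happens for no $v\in\Theta$ with $|u-v|_\infty\ge\tau_0$.

Second, given $S^u$, the $X_i$ are independent. The Doob martingale of $\Gamma$ has increments bounded by 2 and conditional variances at most $3a$. Since $3an=3B\tau$, the inequality of Freedman (1975) gives
$$\Pr(\Gamma>\tau/8\mid S^u)\le e^{-c\tau}\qquad\text{if }S^u\text{ is good and }\tau\ge\tau_0.\tag{12}$$

*Step 4: a second moment bound.* Suppose $\Gamma\le\tau/8$. On $\mathcal F\cap\mathcal B(\phi_i,\eta)$, the difference $L_{S^v}-L_{S^u}$ is within $\tau/8+B\tau\eta=\tau/4$ of the constant $P(((v-u)\cdot\psi)\phi_i)$. By the duality relations,
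$$|G_i(S^v)-G_i(S^u)-(v_i-u_i)|\le\tau/2\qquad(1\le i\le k).$$
So both samples can lie in $A$ only if $\tau\le4n\xi$.

Let $N$ count the $u\in\Theta$ for which $S^u$ is good and lies in $A$. Conditioning on $S^u$ and using (12),
$$(\mathbb EN)^2\le\mathbb EN^2\le\mathbb EN\Big(C(n\xi+1)^k+\sum_{w\in\mathbb Z^k}e^{-c|w|_\infty}\Big).$$
Thus $\mathbb EN\le C(n\xi+1)^k$. The left side of (10) is at most $\mathbb EN+|\Theta|^2e^{-cn}$, and the theorem follows. ■

The counterexample uses a small amount of overfitting to move the location of a three-dimensional tie quickly through space, until it meets the random walk.

**Proof** [Proposition 13] Start with Example 7 for $k=3$. For all sufficiently large $j$, put $n=n_j=j!$, and add to the observation an independent coordinate $U_j$, uniform on $\{1,\dots,n^3\}$.

Choose a smooth curve $\gamma:[n,2n]\to\mathbb R^3$ that, at integer times in $[n,n+n/\log^6n]$, comes within $\sqrt n/\log^3n$ of every point of $[-\sqrt n\log n,\sqrt n\log n]^3$. It needs to visit only $O(\log^{12}n)$ points. We can therefore arrange that
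$$|\gamma|\le n^{1/2+o(1)},\qquad|\gamma'|\le n^{-1/2+o(1)},\qquad|\gamma''|\le n^{-3/2+o(1)}.$$
For $a\in\{\pm1\}^3$, the function
$$c_a(t)=n^{3/4}\big(\sqrt{t/n}-2\big)+\tfrac12\langle a,\gamma(t)\rangle$$
is then increasing, concave, and at most $-n^{3/4}/2$ on $[n,2n]$. Its tangent lines have the form $t\mapsto\beta t-\alpha n$, with $0\le\alpha,\beta\le Cn^{-1/4}$.

Let $\mathcal G_j$ consist of the functions
$$f_a+\beta-\alpha\mathbf 1\{U_j\in J\},$$
where $a\in\{\pm1\}^3$, the pair $(\alpha,\beta)$ comes from a tangent to $c_a$ at an integer, and $J\subset\{1,\dots,n^3\}$ has at most $n$ elements. Let $\mathcal F=\bigcup_j\mathcal G_j$. Each $\mathcal G_j$ is finite and lies uniformly within $Cn_j^{-1/4}$ of $\mathcal F_3$. So $\mathcal F$ is totally bounded in the supremum norm, and hence uniform Glivenko-Cantelli. Its values lie in $[-1,2]$, and rescaling to $[0,1]$ does not affect the argument.

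With probability tending to one, the first $2n$ values of $U_j$ are distinct. For integer $t\in[n,2n]$, the least total loss among the members of $\mathcal G_j$ with index $a$ is then
$$L_t(f_a)+c_a(t)=\tfrac t2+n^{3/4}\big(\sqrt{t/n}-2\big)-\tfrac12\langle a,W_t-\gamma(t)\rangle.$$
For $i\ne j$, a member of $\mathcal G_i$ improves on its base function $f_a$ by at most $Cn_i^{-1/4}\min(t,n_i)=o(n^{3/4})$, uniformly in $i$. Also $\max_{t\le2n}|W_t|=O_P(\sqrt n)$. So, with probability tending to one, the overall minimum is attained in $\mathcal G_j$ throughout $[n,2n]$.

The walk moves by $O_P(\sqrt n/\log^3n)$ during $[n,n+n/\log^6n]$. With probability tending to one, some $t$ in this interval therefore satisfies $|W_t-\gamma(t)|_1\le t\xi(t)$. At that time, $\mathcal M_t^{\xi(t)}$ contains functions within $o(1)$ of all eight vertices of $\mathcal F_3$, and $w_2(\mathcal F_3)>0$. Since these events have probability tending to one as $j\to\infty$, infinitely many of them occur almost surely. ■
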